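# Critical moment orders for the perimeter and the Euler characteristic of Gaussian excursion sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be a stationary Gaussian field on $\mathbb R^2$ with nonzero integrable covariance and $C^\nu$ paths, where $\nu\ge3$ is an integer. We prove that, at every level and in every rectangle, the perimeter of the excursion set has finite moments of all orders $p<\binom{3\nu+2}{3}-2$, and its Euler characteristic has finite moments of all orders $p<(2\nu-1)(\nu+1)$. We construct an isotropic $C^\nu$ field with compactly supported covariance for which all moments above these orders are infinite. Under the $C^3$ hypotheses of Di Bernardino and Duval, the critical orders are therefore $163$ and $20$. They are also the thresholds, over that class of fields, for $L^p$ consistency of the corresponding unbiased estimators. The moments of exactly critical order are not decided.

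**Key words:** Excursion sets, Lipschitz-Killing curvatures, Nodal length, Sublevel set estimates

**AMS Classification:** 60G60, 60G15, 60D05, 62M40

## 1 Introduction

The area, the half perimeter and the Euler characteristic of a planar set are its three Lipschitz-Killing (LK) curvatures. For the excursion set of a Gaussian field, their means are explicit and their fluctuations on large windows are asymptotically normal (see Estrade and León (2016), Kratz and Vadlamani (2018)). This makes them useful for inference from a thresholded image. Biermé et al. (2019) build unbiased estimators from them, and Di Bernardino and Duval (2022) treat fields with unknown mean and variance.

The latter paper assumes $C^3$ paths. Its study of subwindow variance estimators uses a fourth moment of the area, and its Conjecture 3.1 proposes an analogue for the Euler characteristic. The area in a window is bounded, but the other two curvatures are not, so even the finiteness of this fourth moment needs a proof. We ask how far moment statements can be pushed under these hypotheses, and more generally for $C^\nu$ paths.

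**Moments under finite smoothness** For crossings of a process on the line, the question goes back at least to Geman (1972), Cuzick (1975) and Nualart and Wschebor (1991). Armentano et al. (2019, 2023) transfer one-dimensional bounds to the length of level curves by Crofton's formula. For nondegenerate Gaussian $C^\nu$ fields, the argument of their second paper reaches the orders $p<\nu(\nu+1)/2-1$, that is, $p<5$ when $\nu=3$.

Topological functionals are usually bounded by numbers of critical points. Following the third moment bound of Beliaev et al. (2024), Gass and Stecconi (2024) showed that a nondegenerate $C^\nu$ field has $\nu-1$ finite moments for this number; see also Ancona and Letendre (2023). This gives two moments when $\nu=3$. The higher moment bounds of McAuley (2026) for the Euler characteristic assume $C^\infty$ paths.

We show that, for integers $\nu\ge3$ and under the spectral assumption of Section 1.1, the critical orders for the perimeter and the Euler characteristic are respectively
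$$p_1=\binom{3\nu+2}{3}-2\qquad\text{and}\qquad p_0=(2\nu-1)(\nu+1).$$
Lower moments are always finite (Theorem 2.1), and higher ones can all be infinite (Theorem 3.1). For $\nu=3$ we have $p_1=163$ and $p_0=20$. In particular, the number of finite moments of the perimeter grows like the cube of the smoothness.

**Plateaus and valleys** A $C^\nu$ field can carry ripples of wavelength $\varepsilon$ and height almost $\varepsilon^\nu$. They show in the excursion set wherever the rest of the field stays within $\varepsilon^\nu$ of the level. In our example a long perimeter comes from a plateau of side about $\varepsilon^{1/3}$, while many holes come from a valley whose floor is flat over a length about $\varepsilon^{1/2}$.

The main work is to prove that no other shape does better. For the perimeter, we bound the area of the set where an arbitrary function is close to a random polynomial (Proposition 2.1). This is a planar estimate: it uses many lines in different directions at once.

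Several devices are borrowed. Grouping zeros into blocks follows Nualart and Wschebor (1991). Counting domains by local polynomial approximation follows Yomdin (1985) and Buhovsky et al. (2022). Our localizations are versions of the convexification of Christ (2011) and of the broad–narrow decomposition of Bourgain and Guth (2011). Interpolation on successive lines goes back to Radon (1948).

**Outline of the paper** After fixing notation, we prove finiteness in Section 2 from two deterministic estimates. Section 3 presents the example and Section 4 the consequences for estimation. Section 5 discusses what remains open. The technical proofs are in Appendix A.

### 1.1 Definitions and preliminary notions

We write $|\cdot|$ for the absolute value, the Euclidean norm and the Lebesgue measure, and $|\cdot|_1$ for length. A dyadic number is an integer power of $2$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on $\nu$ and on fixed parameters but not on the scales involved. Throughout, $\nu\ge3$ is an integer.

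**(H$_\nu$)** The field $X$ on $\mathbb R^2$ is Gaussian and stationary, with almost surely $C^\nu$ paths. Its spectral measure dominates a positive multiple of Lebesgue measure on some open disc $O$.

The mean and variance are arbitrary and isotropy is not required. The spectral condition holds whenever the covariance is integrable and nonzero, since there is then a continuous spectral density.

In Di Bernardino and Duval (2022), Assumption (A0) asks for a stationary isotropic $C^3$ Gaussian field. Assumption (A2) adds that $(X,X',X'')$ is nondegenerate, that the covariance has positive integral, and that its derivatives of orders $0$ to $4$ are integrable and vanish at infinity. Together they imply (H$_3$).

Rectangles $T$ are compact with nonempty interior, and $T^{(N)}=NT$ for integers $N\ge1$.

### 1.2 Lipschitz-Killing curvatures and nodal domains

Let $\mathcal L_2(X,u,T)$ be the area of $T\cap\{X\ge u\}$, let $\mathcal L_1(X,u,T)$ be half its perimeter, and let $\mathcal L_0(X,u,T)$ be its number of components minus its number of holes.

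For a function $F$, let $\mathcal Z(F,T)$ be the length of $T\cap\{F=0\}$. Let $\mathcal N(F,T)$ be the number of components of $T\cap\{F\ne0\}$, which we call domains. Both quantities are subadditive in $T$ and depend only on the sign of $F$.

Under (H$_\nu$), Bulinskaya's lemma (see Azaïs and Wschebor (2009), Chapter 6) shows that almost surely $u$ is a regular value of $X$ and of its restrictions to the sides of $T$, and is not attained at a corner. Hence, almost surely,
$$|\mathcal L_0|\le\mathcal N(X-u,T),\qquad \mathcal Z(X-u,T)\le2\mathcal L_1\le\mathcal Z(X-u,T)+|\partial T|_1.\tag{1}$$

## 2 Finite moments below the critical orders

**Theorem 2.1.** *Let $X$ satisfy (H$_\nu$). For every level $u$, rectangle $T$, index $i\in\{0,1\}$ and order $1\le p<p_i$,*
$$\sup_{N\ge1}\ \mathbb E\big|N^{-2}\mathcal L_i(X,u,T^{(N)})\big|^p<\infty .$$

### 2.1 Reduction to polynomial perturbations

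Set $d=3\nu$. Let $\mathcal P$ be the space of polynomials in two variables of degree at most $d$. Its dimension is $D=\binom{d+2}2$.

**Lemma 2.1.** *Let $X$ satisfy (H$_\nu$). Let $\phi\neq0$ be a real function whose Fourier transform is smooth and compactly supported in $O\cup(-O)$. On $\{\phi>0\}$ one can write*
$$X-u=\phi\,(g+P),$$
*where $P$ is a nondegenerate centered Gaussian element of $\mathcal P$ and $g$ is a Gaussian field, independent of $P$ and as smooth as $X$.*

The proof is in Section A.1. Since $\phi$ does not affect signs, the problem becomes deterministic.

Let $S=[0,1]^2$ and let $U$ be the closed disc of radius $5$ centered at the origin. Let $\mathcal B\subset\mathcal P$ consist of the polynomials with coefficients in $[-1,1]$. For a fixed function $g$, we put $F=g+P$ and write $\|\cdot\|_p$ for the norm of $L^p(\mathcal B,dP)$.

**Proposition 2.1** (Area of the almost zero set). *Let $g$ be any Borel function on $S$, and let $A_\delta=|\{t\in S:|F(t)|\le\delta\}|$. For $\alpha>0$ and $0<\delta\le1$,*
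$$\|A_\delta\|_{p_1}\le C(\nu,\alpha)\,\delta^{1/\nu-\alpha}.$$

**Proposition 2.2** (Almost singular squares). *Suppose that $\|g\|_{C^\nu(U)}\le1$. For dyadic $\varepsilon\le1$, let $M_\varepsilon$ be the number of closed dyadic squares of side $\varepsilon$ in $S$ containing a point where $\nabla F=0$ and $|F|\le\varepsilon^\nu$. For $\alpha>0$,*
$$\|M_\varepsilon\|_{p_0}\le C(\nu,\alpha)\,\varepsilon^{-\alpha}.$$

These are proved in Sections A.2 and A.3. We also use the following classical *component bound* (see Yomdin and Comte (2004), Chapter 4). The number of components of a planar set defined by polynomial inequalities is bounded in terms of the number and the degrees of the polynomials.

### 2.2 Proof of Theorem 2.1

We first fix $g$ with $\|g\|_{C^\nu(U)}\le1$, so that $\|F\|_{C^\nu(U)}\lesssim1$. Sums over $\varepsilon$ run over dyadic $\varepsilon\le1$. Hölder's inequality gives the following principle.

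$(\ast)$ *If $\|V_\varepsilon\|_1\lesssim\varepsilon$, and $\|V_\varepsilon\|_{p_*}\lesssim\varepsilon^{-\alpha}$ for every $\alpha>0$, then $\sum_\varepsilon\|V_\varepsilon\|_p\lesssim1$ for $1\le p<p_*$.*

**Zeros on a segment** Let $f$ be the restriction of $F$ to a unit segment in $S$. Split any finite set of its zeros into consecutive blocks of $\nu$ zeros, with fewer than $\nu$ left over. If a block spans an interval of length in $(\varepsilon/2,\varepsilon]$, Rolle's theorem gives $|f|\le C\varepsilon^\nu$ on that interval. The intervals are disjoint, so
$$\#\{f=0\}\lesssim1+\sum_\varepsilon\varepsilon^{-1}\big|\{|f|\le C\varepsilon^\nu\}\big|_1.\tag{2}$$

**The length** By Sard's theorem, $0$ is a regular value of $F$ for almost every $P$. The length of the zero set is then at most the sum of the integrals of the numbers of zeros on horizontal and on vertical segments. By (2),
$$\mathcal Z(F,S)\lesssim1+\sum_\varepsilon\varepsilon^{-1}A_{C\varepsilon^\nu}.$$
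Integrating first over the constant coefficient of $P$ gives $\|A_\delta\|_1\lesssim\delta$. Proposition 2.1 and $(\ast)$ yield
$$\|\mathcal Z(F,S)\|_p\lesssim1\qquad(1\le p<p_1).\tag{3}$$

**The domains** The number of domains meeting $\partial S$ is at most one plus the number of zeros on $\partial S$. By (2), Lemma A.1(iii) and $(\ast)$, its $L^p$ norm is bounded for $p<p_0$.

On any other domain, $|F|$ attains its maximum at a critical point. If this maximum lies in $((\varepsilon/2)^\nu,\varepsilon^\nu]$, that point belongs to a square counted by $M_\varepsilon$.

Each square arises in this way from boundedly many domains. To see this, cut it into boundedly many smaller squares, on each of which $F$ is within $\tau=\frac12(\varepsilon/2)^\nu$ of a Taylor polynomial $G$ of degree $\nu-1$. In one such square, the maximum points lie in $\{|G|>\tau\}$, where $F$ does not vanish. Distinct domains therefore give distinct components of this set, and the component bound applies. The same argument bounds the number of domains with maximum greater than $1$.

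There are thus $\lesssim1+\sum_\varepsilon M_\varepsilon$ interior domains. At the center of a square counted by $M_\varepsilon$ we have $|F|\lesssim\varepsilon^2$ and $|\nabla F|\lesssim\varepsilon$. Integrating over the affine part of $P$ gives $\|M_\varepsilon\|_1\lesssim\varepsilon^{-2}\varepsilon^4$. Proposition 2.2 and $(\ast)$ yield
$$\|\mathcal N(F,S)\|_p\lesssim1\qquad(1\le p<p_0).\tag{4}$$

**Return to the field** Choose $\phi$ as in Lemma 2.1 with an even nonnegative Fourier transform, so that $\phi(0)>0$. The rectangle $T^{(N)}$ is a union of $(nN)^2$ translates of $T/n$. By (1), stationarity and subadditivity, it suffices to treat one translate $\Psi(S)$, with $\Psi$ linear. Fix $n$ so large that $\phi>0$ on $\Psi(U)$. Composition with $\Psi$ preserves $\mathcal P$ and changes lengths by a bounded factor, so we may work on $S$ and $U$.

For $R\ge\|g\|_{C^\nu(U)}$, apply (3) and (4) to $(g+P)/R$. The integrals over $R\mathcal B$ of the corresponding $p$-th powers are then $\lesssim R^D$. Since $P$ has a Gaussian density, the $p$-th moments conditional on $g$ are $\lesssim(1+\|g\|_{C^\nu(U)})^D$. This is integrable by Fernique's theorem. $\square$

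## 3 Infinite moments above the critical orders

Let $Y$ be the convolution of white noise with a nonzero, nonnegative, radial $C^\infty$ function supported in the disc of radius $1/4$. This field is smooth, stationary and isotropic, and its spectral density is positive at the origin. Its restrictions to sets at distance at least $1$ are independent. Let $Y_0,Y_1,\dots$ be independent copies of $Y$.

**Definition 3.1** (A lacunary field). *Set*
$$X=Y_0+\sum_{j\ge1}V_j,\qquad V_j(t)=\delta_jY_j(t/\varepsilon_j),\qquad\delta_j=\frac{\varepsilon_j^\nu}{\log(1/\varepsilon_j)}.$$
*Here $\varepsilon_1=1/4$, and for $j\ge2$ the number $0<\varepsilon_j\le\varepsilon_{j-1}^{2\nu}$ is chosen so small that*
$$\mathbb P\big(\|V_1+\dots+V_{j-1}\|_{C^d([-j,j]^2)}\le1\big)\ge\varepsilon_j^{1/j}.\tag{5}$$

The choice is possible because a centered Gaussian measure on a separable Banach space charges every ball around the origin.

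**Theorem 3.1.** *The field $X$ of Definition 3.1 is isotropic and satisfies (H$_\nu$). Its covariance is nonnegative and compactly supported. For every level $u$ and every rectangle $T$,*
$$\mathbb E\,\mathcal L_1(X,u,T)^p=\infty\quad\text{for }p>p_1,\qquad\mathbb E\,|\mathcal L_0(X,u,T)|^p=\infty\quad\text{for }p>p_0.$$

The proof is in Section A.4.

**Remark 1.** This field satisfies (A0) and (A2). It also satisfies the polynomial decay conditions (A1) and (A3) of Di Bernardino and Duval (2022). Their bound $(1+|t|)^{-\gamma}$ on the correlation in (A1) must be read with a multiplicative constant, since otherwise it excludes differentiable fields. Replacing $X$ by $\mu+aX(b\,\cdot)$ gives examples with any prescribed mean, variance and second spectral moment.

## 4 Statistical implications

The unbiased estimators of the LK densities $C_1^*(X,u)$ and $C_0^*(X,u)$ used by Di Bernardino and Duval (2022) are
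$$\widehat C_{1,T}=\frac{\mathcal L_1}{|T|}-\frac{|\partial T|_1}{2|T|^2}\mathcal L_2,\qquad
\widehat C_{0,T}=\frac{\mathcal L_0}{|T|}-\frac{|\partial T|_1}{\pi|T|^2}\mathcal L_1+\Big(\frac{|\partial T|_1^2}{2\pi|T|^3}-\frac1{|T|^2}\Big)\mathcal L_2 .$$

**Corollary 4.1.** *Under (A0) and (A2), as $N\to\infty$, the estimator $\widehat C_{1,T^{(N)}}$ converges to $C_1^*(X,u)$ in $L^p$ for $1\le p<163$, and $\widehat C_{0,T^{(N)}}$ converges to $C_0^*(X,u)$ in $L^p$ for $1\le p<20$. There is a field satisfying these assumptions for which, at every level and in every rectangle, the $L^p$ risks are infinite for $p>163$ and $p>20$ respectively.*

*Proof.* Convergence in probability follows from the ergodic theorem for the perimeter, and from Proposition A.1 of Di Bernardino and Duval (2022) for the Euler characteristic. Theorem 2.1, applied with a slightly larger order, gives uniform integrability of the $p$-th powers.

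For the last assertion, use Theorem 3.1 with $\nu=3$. Since $\mathcal L_2$ is bounded and $\mathcal L_1\in L^p$ for $20<p<163$, the correction terms cannot restore integrability. $\square$

**Remark 2.** By Hölder's inequality, the mixed fourth moment in Conjecture 3.1 of Di Bernardino and Duval (2022) is finite under its stated hypotheses. When the two windows are translates of $T^{(N)}$, it has the conjectured leading term, with remainder $o(|T^{(N)}|^4)$. We do not prove the conjectured remainder $O(|T^{(N)}|^3)$.

## 5 Conclusions and discussion

For integers $\nu\ge3$, Theorems 2.1 and 3.1 identify the critical moment orders of both unbounded LK curvatures over the class (H$_\nu$). Assuming isotropy or faster decay of correlations does not raise them, because the example is isotropic and has finite range. Under (A0) and (A2) alone there is thus no exponential deviation inequality for either estimator. An argument that requires all moments, such as the method of cumulants, needs a further hypothesis or a truncation.

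Individual fields may have more moments: by Theorem 2.1, a $C^\infty$ field satisfying the spectral condition has all of them. The orders $p=p_0$ and $p=p_1$ remain undecided, because our localizations lose an arbitrarily small power of the scale. Level hypersurfaces in higher dimension are not treated here.

## A Proofs

### A.1 Preliminary results

**Proof of Lemma 2.1** For $P\in\mathcal P$, the Fourier transform of $\phi P$ is bounded and supported in $O\cup(-O)$. By (H$_\nu$) and symmetry, it has a bounded density with respect to the spectral measure. Hence $\phi\mathcal P$ lies in the Cameron–Martin space of $X$.

Take an orthonormal basis $(\phi P_k)_{k\le D}$ of this subspace, with associated independent standard Gaussian variables $\xi_k$. Then $\mathrm{Cov}(\xi_k,X(t))=\phi(t)P_k(t)$, so $X-\phi\sum_k\xi_kP_k$ is independent of $(\xi_k)$. Set $P=\sum_k\xi_kP_k$ and $g=(X-u)/\phi-P$. $\square$

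By choosing points one at a time, we obtain the following fact.

$(\ast\ast)$ *In a subset of a line of length at least $a$, the $m$-tuples with mutual distances at least $a/(4m)$ have measure at least $(a/2)^m$.*

Below, $\Theta$ ranges over all polynomials in one variable of degree less than $m$, with Lebesgue measure on the coefficients.

**Lemma A.1.** *Let $h$ be a Borel function on an interval $J$ of length $r$, and let $a(\Theta)=|\{y\in J:|h+\Theta|\le\delta\}|$.*

*(i) For $0<\ell\le r$, we have $|\{\Theta:a(\Theta)\ge\ell\}|\lesssim r\,\delta^m\ell^{-1-\binom m2}\log^{m-1}(er/\ell)$.*

*(ii) For $q>1+\binom m2$, we have $\int a(\Theta)^q\,d\Theta\lesssim\delta^mr^{q-\binom m2}$.*

*(iii) In the setting of Section 2.1, let $a$ be the length of the part of a side of $S$ where $|F|\le C\varepsilon^\nu$. Then $\|a\|_1\lesssim\varepsilon^\nu$, and $\|a\|_{p_0}\lesssim\varepsilon^{1-\alpha}$ for every $\alpha>0$.*

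*Proof.* For distinct $y_1,\dots,y_m$, the set of $\Theta$ with $|h+\Theta|\le\delta$ at all these points has volume $(2\delta)^m\prod_{i<j}|y_i-y_j|^{-1}$. Integrate this over tuples in $J$ with mutual distances at least $\ell/(4m)$. Order the points, keep the $m-1$ consecutive gaps as variables, and bound the other distances below by $\ell/(4m)$. The integral is
$$\lesssim r\,\delta^m\ell^{\,m-1-\binom m2}\log^{m-1}(er/\ell).$$
By $(\ast\ast)$ and Fubini's theorem, it is at least $(\ell/2)^m|\{a\ge\ell\}|$. This proves (i). Integrating in $\ell$ gives (ii).

For (iii), fix all coefficients of $P$ except those of the first $m$ powers of the coordinate along the side. Integrating over the constant term gives the $L^1$ bound. Next apply (i) with $m=2\nu$ and $m=2\nu+1$, and take the geometric mean with weights $1/\nu$ and $1-1/\nu$. With these weights,
$$\text{the mean of }\nu m\text{ is }p_0,\qquad\text{the mean of }\tbinom m2\text{ is }p_0-1.\tag{6}$$
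Thus $|\{P\in\mathcal B:a\ge\ell\}|\lesssim(\varepsilon/\ell)^{p_0}\log^{2\nu}(e/\ell)$. Using this for $\varepsilon\le\ell\le1$ gives $\|a\|_{p_0}^{p_0}\lesssim\varepsilon^{p_0}\log^{2\nu+1}(e/\varepsilon)$. $\square$

### A.2 Proof of Proposition 2.1

**Interpolation in a set that is not close to a line** Let $d\lambda$ be the invariant measure on lines, normalized by $\int|\lambda\cap E|_1\,d\lambda=\pi|E|$. For $0\le i\le d$, choose a line $\lambda_i$ according to $d\lambda$, and then $d+1-i$ points of $\lambda_i\cap S$ according to length. This defines a finite measure $\mathfrak m$ on configurations $z$ of $D$ points. Let $\Delta(z)$ be the determinant of the values of the $D$ monomials of $\mathcal P$ at these points.

**Lemma A.2.** *Let $E\subset S$ be a Borel set of area $\beta>0$, and let $0<w<1$. Suppose that the $w$-neighborhood of every line meets $E$ in area at most $\beta/(2d+2)$. Then*
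$$\int_{E^D}|\Delta|\,d\mathfrak m\ge c(w,\nu)\,\beta^{p_1}.$$

*Proof.* Suppose that $\lambda_0,\dots,\lambda_{i-1}$ have been chosen, and put $m=d+1-i$. Let $E_i$ be $E$ with the $w$-neighborhoods of these lines removed. Even after removing one more such neighborhood, area at least $\beta/2$ remains.

Cut $S$ into $O(w^{-2})$ squares of diameter at most $w/4$. One of them, $V$, satisfies $|E_i\cap V|\gtrsim\beta$. After removing the $w$-neighborhood of a line through the center of $V$, we find another square $V'$ with $|E_i\cap V'|\gtrsim\beta$ and $\mathrm{dist}(V,V')\ge w/2$.

Put $a(\lambda)=|\lambda\cap E_i\cap V|_1$ and $b(\lambda)=|\lambda\cap E_i\cap V'|_1$. The Blaschke–Petkantschin formula $dt\,dt'=|s-s'|\,ds\,ds'\,d\lambda$ gives $\int ab\,d\lambda\gtrsim\beta^2$. The lines with $\min(a,b)<c\beta$ contribute at most $2\pi c\beta^2$. For a small fixed $c$, therefore,
$$\int_{\{a,b\ge c\beta\}}ab\,d\lambda\gtrsim\beta^2.\tag{7}$$

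If $m\ge2$, take $\lambda_i$ in this set of lines. Choose $m'=\lceil m/2\rceil$ points of $\lambda_i\cap E_i\cap V$ and $m''=\lfloor m/2\rfloor$ points of $\lambda_i\cap E_i\cap V'$, with mutual distances $\gtrsim\beta$. By $(\ast\ast)$ and (7), these choices of a line and points have measure $\gtrsim\beta^m$. Distances between the two groups are at least $w/2$. So the Vandermonde determinant of the points along the line is $\gtrsim\beta^{v_m}$ in absolute value, where $v_m=\binom{m'}2+\binom{m''}2$. For $m=1$, any point of $E_i$ and any line through it give the same conclusions, with $v_1=0$.

Let $\sigma_i$ be the signed distance to $\lambda_i$, and let $\tau_i$ be the unit linear coordinate along it. The $D$ polynomials $\sigma_0\cdots\sigma_{i-1}\tau_i^j$, with $0\le j\le d-i$, belong to $\mathcal P$ and have bounded coefficients. Their matrix of values at $z$ is block triangular. Each diagonal block is a Vandermonde matrix whose rows are multiplied by numbers of modulus at least $w^d$. Hence $|\Delta(z)|\gtrsim\prod_m\beta^{v_m}$ on our configurations.

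The integral is therefore $\gtrsim\beta^q$, where
$$q=\sum_{m=1}^{d+1}(m+v_m)=\sum_{m=1}^{d+1}\Big\lfloor\frac{(m+1)^2}4\Big\rfloor\le\frac{(d+2)(d+3)(2d+5)}{24}.$$
The difference between $\binom{d+2}3$ and the last expression is $(d+2)(2d+3)(d-5)/24\ge2$. Thus $q\le p_1$, and the lemma follows because $\beta\le1$. $\square$

**Localization to a rectangle** For dyadic $\ell\le L\le2$, let $\mathcal R(L,\ell)$ be the following family of rectangles meeting $S$. Their sides are $10L$ and $10\ell$, and their directions form an $(\ell/L)$-net. For each direction, their centers lie on a lattice with steps $L$ and $\ell$ along the sides. The family has $O(\ell^{-2})$ members.

A convex set $K\subset S$ of positive area lies in a rectangle of length $\operatorname{diam}K$ and area at most $2|K|$. It therefore lies in a member $R$ of one of these families with $|R|\le C|K|$. Let $\Psi_R$ be an affine map of $S$ onto $R$ that takes the first axis to the long direction.

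We may assume $\alpha<1$. Put $E=\{t\in S:|F|\le\delta\}$ and
$$I_R(P)=\int|\Delta(z)|\prod_{k=1}^D\mathbf 1_E(\Psi_R(z_k))\,d\mathfrak m(z).$$
Suppose that $A_\delta>0$. Choose a convex set $K\subset S$ for which $|E\cap K|/|K|^\alpha$ is at least half its supremum over convex subsets of positive area. Comparison with $S$ gives $|E\cap K|^{1-\alpha}\ge A_\delta/2$. For convex $K'\subset K$ we have
$$|E\cap K'|\le2\,(|K'|/|K|)^\alpha\,|E\cap K|.$$

Take $R\supset K$ as above. The last inequality shows that the $w$-neighborhood of any line carries a fraction $\lesssim w^\alpha$ of $\Psi_R^{-1}(E\cap K)$. So Lemma A.2 applies to this set, with $w=w(\alpha,\nu)$ and $\beta=|E\cap K|/|R|$. Summing over all the families, we obtain for every $P$
$$A_\delta^{\,p_1/(1-\alpha)}\lesssim\sum_R|R|^{p_1}I_R(P).\tag{8}$$

**Integration over the polynomial** For $R\in\mathcal R(L,\ell)$, write $P\circ\Psi_R(x,y)=\sum c_{ij}L^i\ell^jx^iy^j$. The linear map $P\mapsto(c_{ij})$ and its inverse are uniformly bounded. Let $\Lambda$ be the set of indices with $L^i\ell^j>\delta$.

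By Laplace expansion, $|\Lambda|$ of the points of $z$ give a minor of modulus $\gtrsim|\Delta(z)|$ on the monomials indexed by $\Lambda$. Fix the other coefficients and use the constraints $|F|\le\delta$ at these points. They confine $(c_{ij})_\Lambda$ to a volume $\lesssim|\Delta(z)|^{-1}\prod_\Lambda\delta/(L^i\ell^j)$. Since $\mathfrak m$ is finite,
$$\int_{\mathcal B}I_R\,dP\lesssim\prod_{i+j\le d}\min\Big(1,\frac{\delta}{L^i\ell^j}\Big).\tag{9}$$

Bound the factor with $(i,j)=(0,d)$ by $(\delta/\ell^d)^{1-2/\nu}$, and every other factor by $\delta/(L^i\ell^j)$. We have
$$D-\frac2\nu=\frac{p_1}\nu,\qquad\sum_{i+j\le d}i=\sum_{i+j\le d}j=p_1+2,\qquad\frac{2d}\nu=6.$$
The contribution of $\mathcal R(L,\ell)$ to the integral of (8) is therefore
$$\lesssim\ell^{-2}(L\ell)^{p_1}\,\delta^{p_1/\nu}L^{-p_1-2}\ell^{-p_1+4}=(\ell/L)^2\,\delta^{p_1/\nu}.$$

Use this for $L\ge\delta$. For $L<\delta$, bound the product in (9) by $1$; these terms sum to $O(\delta^{2p_1-2})$. Hence
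$$\int_{\mathcal B}A_\delta^{\,p_1/(1-\alpha)}\,dP\lesssim\delta^{p_1/\nu}\log(e/\delta).$$
Hölder's inequality now gives the proposition. $\square$

### A.3 Proof of Proposition 2.2

We may assume $\alpha<1$.

**Reduction to long squares** On a dyadic square $Q\subset S$ of side $\varepsilon$, let $G$ be the Taylor polynomial of $F$ of degree $\nu-1$ at the center. For a suitable constant $C$, the set
$$\Gamma_Q=\{t\in Q:|G|\le C\varepsilon^\nu,\ |\nabla G|\le C\varepsilon^{\nu-1}\}$$
contains every critical point of $F$ in $Q$ with $|F|\le\varepsilon^\nu$. It has at most $b=b(\nu)$ components. On it,
$$|F|\le C_1\varepsilon^\nu,\qquad|\nabla F|\le C_1\varepsilon^{\nu-1}.$$
We take $C_1$ large enough to bound also the directional derivatives of $F$ on $U$ up to order $\nu$.

Fix a dyadic $K$ with $K^\alpha\ge18b$. Call $Q$ *long* if $\Gamma_Q$ has a component $\gamma_Q$ of diameter greater than $\varepsilon/K$, and let $n_\varepsilon$ count the long squares. If $Q$ is not long, $\Gamma_Q$ meets at most $9b$ dyadic squares of side $\varepsilon/K$. Thus
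$$M_{\varepsilon/K}\le9b\,M_\varepsilon+K^2n_\varepsilon .$$
It suffices to prove that
$$\|n_\varepsilon\|_{p_0}\lesssim\varepsilon^{-\alpha},\tag{10}$$
with a constant that may depend on $K$. Indeed, $s_\varepsilon=\varepsilon^\alpha\|M_\varepsilon\|_{p_0}$ then satisfies $s_{\varepsilon/K}\le s_\varepsilon/2+C$, and is therefore bounded.

**An estimate on one line** Let $\varepsilon\le r\le4$. Let $J$ be an interval with length in $[r,3r]$ that is a union of dyadic intervals of length $\varepsilon$. Consider $f\in C^\nu(J)$ whose derivatives of orders $2$ to $\nu$ are bounded by $C_1$. For dyadic $\eta\ge\varepsilon$, say that $y$ has *type* $\eta$ if
$$|f(y)|\le C_1\varepsilon^\nu,\qquad|f'(y)|\le C_1\varepsilon^{\nu-1},\qquad\eta\le\max\Big(\varepsilon,\max_{2\le j<\nu}|f^{(j)}(y)|^{\frac1{\nu-j}}\Big)<2\eta .$$
Put $\kappa=\log(e/\varepsilon)$. There are $O(\kappa)$ possible types. For a fixed $\eta$, let $Z(f)$ count the dyadic intervals of length $\varepsilon$ in $J$ containing a point of type $\eta$. Set $Z(f)=0$ if the derivative bounds fail.

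**Lemma A.3.** *The following bounds hold uniformly in $h\in C^\nu(J)$, with $\Theta$ ranging over polynomials of degree less than $m$.*

*(i) If $\eta>r$, then $Z\lesssim1$, and $\int Z(h+\Theta)\,d\Theta\lesssim\varepsilon^\nu r^{m-1}$ for $m\in\{1,2\}$.*

*(ii) If $\eta\le r$ and $q>1+\binom m2$, then*
$$\int Z(h+\Theta)^q\,d\Theta\lesssim\varepsilon^\nu\,\eta^{\nu(m-1)}\,(r/\eta)^q\,r^{-\binom m2}.$$

*Proof.* Cut $J$ into equal pieces of length comparable to, and at most, $c\min(\eta,r)$. Call a piece $I$ *marked* if it contains a point of type $\eta$. On a marked piece, Taylor's formula gives $|f^{(j)}|\le C_2\eta^{\nu-j}$ for $0\le j\le\nu$, with $C_2\ge1$ independent of $c\le1$. Take $c=1/(2C_2)$.

On a marked piece, the set $\{|f'|\le C_1\varepsilon^{\nu-1}\}$ is covered by $O(1)$ intervals of length $O(\varepsilon)$, on each of which $f$ varies by $O(\varepsilon^\nu)$. If $\eta=\varepsilon$, the piece itself is such an interval. Otherwise $|f^{(j)}|\ge\eta^{\nu-j}/2\ge\varepsilon^{\nu-j}/2$ throughout the piece, for some $2\le j<\nu$. Rolle's theorem then bounds the number of components of the set, and a finite difference of $f'$ of order $j-1$ bounds their lengths by $O(\varepsilon)$.

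Thus each marked piece contributes $O(1)$ to $Z$. Now fix all coefficients of $\Theta$ except the constant term $\theta$. The set $\mathcal C_I$ of values of $\theta$ for which $I$ is marked has measure $O(\varepsilon^\nu)$ and diameter at most $2C_2\eta^\nu$.

In case (i) there are $O(1)$ pieces, which gives $Z\lesssim1$ and the bound for $m=1$. Moreover, $Z>0$ forces $|f'|\lesssim r$ at the center of $J$. When $m=2$, this confines the linear coefficient to an interval of length $O(r)$.

In case (ii), let $E_\theta=\{y\in J:|f|\le4C_2\eta^\nu\}$. For each nonempty $\mathcal C_I$, pick $\theta_I\in\mathcal C_I$. If $\theta\in\mathcal C_I$ and $|\theta'-\theta_I|\le C_2\eta^\nu$, every piece marked at $\theta$ lies in $E_{\theta'}$. In particular, $I\subset E_{\theta'}$, and the value of $Z$ at $\theta$ is $\lesssim|E_{\theta'}|/\eta$. Averaging over $\theta'$ gives
$$\int Z^q\,d\theta\lesssim\sum_I\int_{\mathcal C_I}Z^{q-1}d\theta\lesssim\frac{\varepsilon^\nu}{\eta^\nu}\int\sum_I\mathbf 1_{\{I\subset E_{\theta'}\}}\Big(\frac{|E_{\theta'}|}\eta\Big)^{q-1}d\theta'\lesssim\frac{\varepsilon^\nu}{\eta^\nu}\int\Big(\frac{|E_{\theta'}|}\eta\Big)^qd\theta'.$$
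Integrate over the other coefficients and apply Lemma A.1(ii). $\square$

**An estimate on separated lines** Put $k=2\nu+1$. For $0\le i<k$, set
$$m_i=3\ \ (i<\nu),\qquad m_\nu=2,\qquad m_i=1\ \ (i>\nu).$$
Since $\sum_i\big(1+\binom{m_i}2\big)=5\nu+2<p_0$, we can fix $q_i>1+\binom{m_i}2$ with $\sum_iq_i=p_0$.

Work in orthonormal coordinates $(x,y)$ centered at the origin, with $J\subset[-3,3]$, and write $Z(x)=Z(F(x,\cdot))$. We claim that, if $x_0,\dots,x_{k-1}\in[-3,3]$ have mutual distances $\gtrsim r$, then
$$W:=r^{-2}(r/\varepsilon)^{p_0}\int_{\mathcal B}\prod_{i<k}Z(x_i)^{q_i}\,dP\lesssim1.\tag{11}$$

Let $\pi_i(x)=\prod_{l<i}(x-x_l)$, with $x_l=0$ for $l\ge k$. The polynomials $\pi_i(x)y^j$, $i+j\le d$, form a basis of $\mathcal P$, with a bounded change of basis in both directions. Fix all coefficients except those of $\sum_{i<k}\pi_i(x)\Theta_i(y)$, where $\deg\Theta_i<m_i$. Then
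$$F(x_i,\cdot)=h_i+\pi_i(x_i)\Theta_i,$$
where $h_i$ does not depend on $\Theta_l$ for $l\ge i$. We can therefore apply Lemma A.3 successively, from the last line to the first. At line $i$, the change of variables costs $|\pi_i(x_i)|^{-m_i}\lesssim r^{-im_i}$.

Suppose that $\eta\le r$. We have
$$\nu k=\nu\sum_i(m_i-1)=p_0+1,\qquad\sum_i\Big(im_i+\binom{m_i}2\Big)=3\nu^2+4\nu+1.$$
Lemma A.3(ii) gives
$$W\lesssim\varepsilon\eta\,r^{2p_0-2-(3\nu^2+4\nu+1)}=\frac{\varepsilon\eta}{r^2}\,r^{(\nu-3)(\nu+1)}\lesssim1 .$$

Suppose that $\eta>r$. Use the same integration on the first $m$ lines only, with two free coefficients on the first line and one on each of the others. By Lemma A.3(i), the integral in (11) is $\lesssim r\,\varepsilon^{\nu m}r^{-\binom m2}$. Take the geometric mean for $m=2\nu$ and $m=2\nu+1$ as in (6). This gives $r^2(\varepsilon/r)^{p_0}$ and proves (11).

**Selection of the lines** Consider the standard frame and its rotation by $\pi/4$. For each long square, both coordinate projections of the connected set $\gamma_Q$ have length at least $\varepsilon/(3K)$ in one of these frames.

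In that frame there is a type $\eta$ with the following property. For a set of abscissae $x$ of measure $\gtrsim\varepsilon/\kappa$, the set $\gamma_Q$ contains a point of type $\eta$ for $F(x,\cdot)$. There is similarly a type $\eta'$ with the axes exchanged. Label $Q$ by the frame and $(\eta,\eta')$, and keep the most frequent label. The centers of the retained squares form an $\varepsilon$-separated set $\mathcal C$, with $\#\mathcal C\gtrsim n_\varepsilon/\kappa^2$.

In the chosen frame, consider the half-open dyadic subsquares $R$ of $[-2,2)^2$ of side $r\ge\varepsilon$. Choose one that maximizes $n_Rr^{-\alpha/2}$, where $n_R=\#(\mathcal C\cap R)$. Then
$$n_\varepsilon\lesssim\kappa^2\varepsilon^{-\alpha/2}n_R .$$
Fix a dyadic $H$ with $H^{\alpha/2}\ge8k^2$. If $r<10H\varepsilon$, then $n_R\lesssim1$.

Otherwise, cut $R$ into $H$ columns and $H$ rows. By maximality, each cell contains at most $H^{-\alpha/2}n_R$ points. The $2k$ most populated columns and the $2k$ most populated rows therefore share at most $n_R/2$ points. After exchanging the axes if necessary, at least $n_R/4$ points lie outside the selected columns. Each selected column then contains at least $n_R/(4H)$ points.

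Keep every second selected column, from left to right. Enlarge their bases by $\varepsilon$ at both ends to obtain intervals $I_0,\dots,I_{k-1}$, at mutual distances at least $r/(2H)$. Enlarge the vertical side of $R$ in the same way to obtain $J$. A vertical segment of length $\varepsilon$ meets $O(1)$ squares $Q$, so $\int_{I_i}Z(x)\,dx\gtrsim\varepsilon n_R/\kappa$ for every $i$. By Jensen's inequality,
$$n_R^{p_0}\lesssim\kappa^{p_0}(r/\varepsilon)^{p_0}\prod_{i<k}\frac1{|I_i|}\int_{I_i}Z(x)^{q_i}\,dx .$$

Sum the right-hand side over all possible choices, so that they no longer depend on $P$. There are $O(\kappa^2)$ pairs $(\eta,r)$. For each pair there are $O(r^{-2})$ choices of frame, order of the axes, square and columns. Integrating and using (11), we obtain
$$\|n_\varepsilon\|_{p_0}^{p_0}\lesssim\kappa^{3p_0+2}\,\varepsilon^{-\alpha p_0/2}.$$
This implies (10) and completes the proof. $\square$

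### A.4 Proof of Theorem 3.1

**Regularity** Cover $T/\varepsilon_j$ by $O(\varepsilon_j^{-2})$ unit squares. Fernique's theorem and a union bound give, for $0\le l\le\nu$,
$$\mathbb E\|V_j\|_{C^l(T)}\lesssim\varepsilon_j^{\nu-l}\,\log^{-1/2}(1/\varepsilon_j).\tag{12}$$
The numbers $\log(1/\varepsilon_j)$ grow at least geometrically, so the series defining $X$ converges almost surely in $C^\nu$ on compact sets. The other stated properties follow by adding the covariances.

**A common setting** Fix $u$ and $T$. Constants may depend on them, but not on $j$. By stationarity and isotropy, take $T=[-a,a]\times[-b,b]$.

Apply Lemma 2.1 to $Y_0$, choosing $\phi$ to be the characteristic function of a smooth even probability density supported very near the origin. Then $1/2\le\phi\le1$ on $T$, and $Y_0-u=\phi(g_0+P)$ with $g_0$ smooth. For large $j$, write $\varepsilon=\varepsilon_j$, $\delta=\delta_j$ and
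$$X-u=\phi\,(g+P)+V_j+\sum_{i>j}V_i,\qquad g=g_0+\phi^{-1}\sum_{1\le i<j}V_i .$$
The three objects $g$, $P$ and $(V_i)_{i\ge j}$ are independent. By (5), there is a constant $B$ such that $\|g\|_{C^d(T)}\le B$ with probability at least $\varepsilon^{1/j}/2$. We condition on such a $g$.

Let $\mathcal G$ be the event that
$$\|V_j\|_{C^0(T)}\le\varepsilon^\nu,\qquad\Big\|\sum_{i>j}V_i\Big\|_{C^0(T)}\le\delta,\qquad\Big\|\phi^{-1}\sum_{i\ge j}V_i\Big\|_{C^2(T)}\le1 .$$
It is independent of $(g,P)$, and $\mathbb P(\mathcal G)\to1$ by (12). We also use that the density of $P$ is bounded below on bounded sets.

**Plateaus and the perimeter** Put $L=\delta^{1/d}=\varepsilon^{1/3+o(1)}$. The rectangle $T$ contains $\gtrsim L^{-2}$ disjoint squares of side $L$. Fix one of them, $Q$.

At its center, require each Taylor coefficient of $g+P$ of order $s<d$ to have modulus at most $\delta L^{-s}$. Require the coefficients of $P$ of order $d$ to lie in $[-1,1]$. These conditions have probability
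$$\gtrsim\prod_{s<d}L^{(d-s)(s+1)}=L^{p_1+2},$$
and they imply $|g+P|\le C\delta$ on $Q$.

On $\mathcal G$, the function $X-u$ then has the sign of $Y_j(t/\varepsilon)$ at every $t\in Q$ where $|Y_j(t/\varepsilon)|>C+1$. The values of $Y_j(\cdot/\varepsilon)$ at two points at distance $\varepsilon$ are independent. For large $j$, each horizontal segment of length $\varepsilon$ in $Q$ thus has a zero in its interior with conditional probability bounded below.

The length of the zero set dominates the integral of the number of zeros on horizontal lines. Hence $\mathbb E[\mathcal Z(X-u,Q)\mid g,P]\gtrsim L^2/\varepsilon$. By (1), Jensen's inequality and superadditivity of $p$-th powers,
$$\mathbb E\,\mathcal L_1^p\gtrsim\sum_Q\mathbb E\,\mathcal Z(X-u,Q)^p\gtrsim\varepsilon^{1/j}L^{p_1}(L^2/\varepsilon)^p=\varepsilon^{(p_1-p)/3+o(1)}.$$
For $p>p_1$, the right-hand side tends to infinity with $j$.

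**Valleys and the Euler characteristic** Now put $L=\delta^{1/(2\nu)}=\varepsilon^{1/2+o(1)}$. Write $P=P_1(x)+P_2(x,y)$, where $P_1$ collects the monomials $x^s$ with $s<2\nu$. Require the coefficients of $P_2$ to be within $1$ of those of $My^2$, for a large constant $M\ge2$. Then $g+P_2=My^2+g_1$, where $\|g_1\|_{C^d(T)}$ is bounded independently of $M$.

For large $M$, the second derivative of this function in $y$ is at least $M$. Its minimum $v(x)$ over $y\in[-b,b]$ is attained at a unique point $y(x)\in[-b/2,b/2]$, and
$$2y(x)+M^{-1}\partial_yg_1(x,y(x))=0,\qquad v'(x)=\partial_xg_1(x,y(x)),\qquad|v|\le\|g_1\|_{C^0(T)}.$$
By the implicit function theorem, $\|v\|_{C^{2\nu}}$ is bounded independently of $M$.

The interval $[-a,a]$ contains $\gtrsim L^{-1}$ disjoint intervals of length $L$. Fix one of them, $I$. At its center, require the Taylor coefficient of $v+P_1$ of each order $s<2\nu$ to have modulus at most $\delta L^{-s}$. Then $|v+P_1|\le C\delta$ on $I$ and $|P_1|\le C$ on $[-a,a]$, with $C$ independent of $M$.

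We can therefore fix $M$ so that $g+P\ge2$ on the top and bottom sides of $T$. Let $\mathcal E_I$ be the event that all these conditions on $g$ and $P$ hold. Then
$$\mathbb P(\mathcal E_I)\gtrsim\varepsilon^{1/j}\prod_{s<2\nu}L^{2\nu-s}=\varepsilon^{1/j}L^{p_0+1}.$$

On $\mathcal E_I\cap\mathcal G$, the function $(X-u)/\phi$ is convex in $y$ throughout $T$ and positive on the top and bottom sides. Every point of the excursion set is joined vertically, within that set, to one of these sides. The excursion set thus has at most two components.

On the same event, the following hold for $x\in I$ and large $j$.

- If $Y_j(\cdot/\varepsilon)<-C-1$ at $(x,y(x))$, then $X<u$ at that point.
- If $Y_j(\cdot/\varepsilon)>C+1$ on $\{x\}\times[y(x)-\varepsilon,y(x)+\varepsilon]$, then $X>u$ on all of $\{x\}\times[-b,b]$. Indeed, outside the short segment, $X-u\ge(\varepsilon^2-C\delta)/2-\varepsilon^\nu-\delta>0$.

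Given $(g,P)$, each of these conditions on $Y_j$ has a fixed positive probability. For the second, this follows from Lemma 2.1 applied to $Y$, by taking a large constant coefficient.

Impose the first condition at $x$ and the second at $x-\varepsilon$ and $x+\varepsilon$. These three events are conditionally independent, so for large $j$ they occur together with $\mathcal G$ with conditional probability bounded below. They produce a hole between the abscissae $x-\varepsilon$ and $x+\varepsilon$.

Place $\gtrsim L/\varepsilon$ disjoint intervals $[x-\varepsilon,x+\varepsilon]$ in $I$. Let $H_I$ count those where this pattern occurs, with $H_I=0$ outside $\mathcal E_I\cap\mathcal G$. Distinct patterns give distinct holes, so $|\mathcal L_0|+2\ge\sum_IH_I$. Moreover, $\mathbb E[H_I\mid g,P]\gtrsim L/\varepsilon$ on $\mathcal E_I$. Therefore
$$\mathbb E(|\mathcal L_0|+2)^p\ge\sum_I\mathbb EH_I^p\gtrsim\varepsilon^{1/j}L^{p_0}(L/\varepsilon)^p=\varepsilon^{(p_0-p)/2+o(1)}.$$
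For $p>p_0$, the right-hand side tends to infinity with $j$. $\square$
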